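# Quantitative Limits for Neural Operators in Nonlinear Parabolic Equations: A Threshold at the Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Taniguchi and Okuda showed that neural operators imitating Picard's iteration approximate semilinear parabolic equations efficiently on a short time interval. They proposed to continue the approximation as long as the solution stays below the bound $R$ on the data. We determine when this continuation has polynomial cost, for the heat equation on the torus with each of their four model nonlinearities. For $\partial_tu-\Delta u=\pm|u|^p$, the least possible rank is polynomial in $R$ if and only if $p$ is below the Sobolev exponent. Otherwise it is $\exp(R^{p-1+o(1)})$, even with arbitrary bases, depth and width. For $|u|^{p-1}u$ it is exponential for every $p$, and for $-|u|^{p-1}u$ it is polynomial for every $p$. For fixed $R$, the least rank for accuracy $\epsilon$ in $L^r_tL^s_x$ has exact order $\epsilon^{-dr/2}$. Finally, for an energy-critical Dirichlet problem and one fixed ball of data, following solutions up to height $1/\epsilon$ requires rank at least $\exp(c/\epsilon)$.

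## 1 Introduction

A neural operator is a network that maps functions to functions, and one of its main uses is to replace a PDE solver [5]. Approximating a general operator can require exponentially many parameters [8]. A central question is therefore which properties of an equation rule out this growth.

Furuya, Taniguchi and Okuda [3] identified one such property, namely solvability by Picard's iteration. Their main theorem is local in time, and its constants depend on the size $R$ of the data. This paper asks how far that theorem extends to the long time solutions of their Section 4.2. The local theory is the same for all power nonlinearities, but the answer is not. It depends on whether a solution of height $R$ can remain near an unstable steady state.

### 1.1 Related works

The networks in [3] have depth $O(\log^2\epsilon^{-1})$ and $O(\epsilon^{-1}\log^2\epsilon^{-1})$ neurons. Their rank is specified implicitly by an expansion of the Green function. Longer times are reached by restarting, which for a focusing power takes at least $cR^{p-1}$ blocks per unit time. The rollout estimate of Taniguchi and Sonoda [13] grows geometrically in the number of blocks. This leads to a factor exponential in $R^{p-1}$ and leaves open whether another construction avoids it.

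Schaeffer [12] obtains explicit algebraic parameter counts for semilinear equations, with an extension to longer intervals. He also proves algebraic lower bounds when the equation ranges over a class. The exponential lower bounds of Lanthaler and Stuart [8] concern operators constructed within a smoothness class. Our lower bounds concern a single classical equation.

Three published PDE results enter our proofs: Quittner's Liouville theorem [10], the existence of positive radial steady states [11], and the type II blow-up solution of del Pino, Musso and Wei [1]. We also use the Hobby–Rice theorem [4]. The rescaling argument in Appendix A is that of Poláčik, Quittner and Souplet [9], and the instability test in Appendix B follows Farina [2].

### 1.2 Our results and contributions

- Theorem 1 classifies the nonlinearities $\pm|u|^{p-1}u$ and $\pm|u|^p$ according to whether the least rank is polynomial or exponential in $R$. It also gives the exact rank exponent in $\epsilon$.
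- Theorem 2 shows that, in the polynomial cases, one weight-tied Picard network of polynomial size suffices, without restarting. For nonnegative data its depth is logarithmic.
- Theorem 3 gives a lower bound exponential in $1/\epsilon$ on a fixed ball of data.

Linear instability alone does not explain the lower bounds: for $\partial_tu=\Delta u+R^{p-1}u$, only polynomially many modes grow. The key observation is that convexity turns an oscillation that the network cannot see into a positive source, and this source feeds the growing mode.

### 1.3 Notation

We write $B_{L^\infty}(R)$ for the closed ball of radius $R$ in $L^\infty(D)$, and $B_\rho$ for the Euclidean ball of radius $\rho$ about $0$. For a ball or cube $Q$, the set $aQ$ is its concentric dilate. The Sobolev exponent is
$$p_S=\frac{d+2}{d-2}\quad(d\ge3),\qquad p_S=\infty\quad(d\le2).$$
Positive constants $c,C$ may change from line to line. They depend only on $d,p,r,s$ and $D$. We write $a\asymp b$ if $ca\le b\le Ca$.

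## 2 Stability and instability for nonlinear parabolic equations

We consider
$$\partial_tu-\Delta u=F(u),\qquad u(0)=u_0\in L^\infty(D).\tag{P}$$
Except in Theorem 3, $D=\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $S(t)=e^{t\Delta}$ and $\mathcal Ig(t)=\int_0^tS(t-\tau)g(\tau)\,d\tau$. The solution $u=S(\cdot)u_0+\mathcal IF(u)$ exists up to a time $T_{\max}(u_0)$ and is classical for $t>0$.

**Assumption 1.** We have $p>1$, and $F$ is one of $\pm|u|^{p-1}u$, $\pm|u|^p$. The exponents $r,s\in[p,\infty)$ satisfy
$$\gamma:=1-(p-1)\Big(\frac d{2s}+\frac1r\Big)>0.$$

This is the condition on $r,s$ in [3], with finite exponents, and it is assumed throughout. There are three cases:

- **(I)** $F=-|u|^{p-1}u$; or $F=\pm|u|^p$ with $p<p_S$.
- **(II)** $F=\pm|u|^p$ with $p\ge p_S$.
- **(III)** $F=|u|^{p-1}u$.

The substitution $u\mapsto-u$ exchanges $\pm|u|^p$, so we treat only $+|u|^p$.

For $M\ge\|u_0\|_\infty$, let $T_M(u_0)$ be the largest $T\le1$ such that $|u|\le M$ on $[0,T]\times D$. The amplification of errors is controlled by
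$$A(R):=\sup_{u_0\in B_{L^\infty}(R)}\int_0^{T_R(u_0)}\|u(t)\|_\infty^{p-1}\,dt\le R^{p-1}.$$

**Proposition 1.** *In case (I), every solution satisfies*
$$\|u(t)\|_\infty^{p-1}\le C\big(t^{-1}+(T_{\max}-t)^{-1}\big).$$
*Consequently, $A(R)\le C\log R$ for $R\ge2$.*

**Proposition 2.** *Put $T_0=c_0/\log R$ in case (II), with $c_0>0$ small, and $T_0=1$ in case (III). There is $k\le d$ with the following property. For every large $R$, there exist a solution $\bar u$ on $[0,T_0]\times\mathbb T^k$, a ball $B\subset\mathbb T^k$ of radius $\asymp R^{-(p-1)/2}$, and $\zeta\in C^2(\overline B)$ such that:*

1. *$|\bar u|\le R/2$ everywhere, and $\bar u\ge cR$ on $[0,T_0]\times B$;*
2. *$0\le\zeta\le1$, $\zeta=0$ on $\partial B$, and $\zeta\ge c$ on $\frac12B$;*
3. *$\Delta\zeta+F'(\bar u)\zeta\ge cR^{p-1}\zeta$ on $[0,T_0]\times B$.*

*In case (II), $\bar u(0)>0$. In case (III), $k=1$ and $\bar u$ is stationary and odd about each of its zeros.*

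The proofs are in Appendices A and B. Functions on $\mathbb T^k$ are also regarded as functions on $\mathbb T^d$.

We often use the following consequence of the maximum principle. If $\partial_tw-\Delta w=bw+g$ with $|b|\le b_0$, then
$$|w(t)|\le e^{b_0(t-\tau)}\Big(S(t-\tau)|w(\tau)|+\int_\tau^tS(t-t')|g(t')|\,dt'\Big).\tag{1}$$

## 3 Neural operators for long time solutions

We use the architecture of [3] on the time interval $(0,1)$.

**Definition 1 (Neural operator).** For $1\le m,n\le N$, let $\varphi_n\in L^r(0,1;L^s)$ and $\psi_m\in L^{r'}(0,1;L^{s'})$, with specified traces $\psi_m(0,\cdot)\in L^1(D)$. Let $\sigma$ be a Lipschitz activation. A neural operator is a map $\Gamma:u_0\mapsto\hat u^{(L+1)}$ given by
$$\hat u^{(1)}=\sum_{m,n}C^{(0)}_{n,m}\langle\psi_m(0,\cdot),u_0\rangle\varphi_n+\sum_nb_n^{(0)}\varphi_n,$$
$$\hat u^{(\ell+1)}=\sigma\Big(W^{(\ell)}\hat u^{(\ell)}+\sum_{m,n}C^{(\ell)}_{n,m}\langle\psi_m,\hat u^{(\ell)}\rangle\varphi_n+b^{(\ell)}\Big),\qquad1\le\ell\le L,$$
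with $\sigma$ omitted for $\ell=L$. Here $\hat u^{(\ell)}$ has $d_\ell$ components and $d_{L+1}=1$. We call $L$ the depth, $H=\sum_{\ell\le L}d_\ell$ the number of neurons, and $N$ the rank.

We measure the error only while the solution remains bounded by $M$:
$$\mathcal E_{R,M}(\Gamma):=\sup_{u_0\in B_{L^\infty}(R)}\|u-\Gamma(u_0)\|_{L^r(0,T_M(u_0);L^s)},\qquad\mathcal E_R:=\mathcal E_{R,R}.$$
Let $N_*(R,\epsilon)$ be the least rank of a neural operator with $\mathcal E_R(\Gamma)\le\epsilon$. The minimum is taken over all $\varphi,\psi,\sigma,L,H$ and all weights.

## 4 Quantitative upper and lower bounds

### 4.1 Main result

**Theorem 1.** *There is $R_0$ such that, for $R\ge R_0$ and $0<\epsilon\le1$,*
$$N_*(R,\epsilon)\ge c(R/\epsilon)^{dr/2}.$$
*Moreover,*
$$
\begin{aligned}
&N_*(R,\epsilon)\le R^C\epsilon^{-dr/2}&&\text{in case (I)},\\
\exp(cR^{p-1}/\log R)\le{}&N_*(R,\epsilon)\le\exp(CR^{p-1})\,\epsilon^{-dr/2}&&\text{in case (II)},\\
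\exp(cR^{p-1})\le{}&N_*(R,\epsilon)\le\exp(CR^{p-1})\,\epsilon^{-dr/2}&&\text{in case (III)}.
\end{aligned}
$$

For example, for $\partial_tu=\Delta u+u^2$ the rank is polynomial in $R$ exactly when $d\le5$.

**Theorem 2.** *In case (I), let $R\ge2$ and $0<\epsilon\le1$. There is a ReLU neural operator in the Haar basis, whose hidden layers after the first are identical, such that*
$$\mathcal E_R(\Gamma)\le\epsilon,\qquad H,N\le(R/\epsilon)^C,\qquad L\le C\big(R^{p-1}+\log\epsilon^{-1}\big).$$
*If $F=|u|^p$ and only nonnegative data are considered, then $L\le C\log(R/\epsilon)$ suffices. On such data, $\Gamma$ preserves nonnegativity and order.*

*Sketch of proof.* (Complete proofs are in Appendices C and D.) We discretize Duhamel's formula on all of $(0,1)$. The discretization error is amplified by at most $R^Ce^{CA(R)}$, so Proposition 1 gives the polynomial bounds.

For the exponential lower bounds, we choose a sign pattern $\omega$ with at most $N$ sign changes that the input layer annihilates. Let $u_\pm$ start from $\bar u(0)\pm\omega$. By convexity, $u_++u_--2\bar u$ solves the linearized equation with a nonnegative source, whose mass is at least a negative power of $NR$. Proposition 2 amplifies this mass by $\exp(cT_0R^{p-1})$. The network returns the same output for all three solutions, so $N$ must be exponentially large.

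**Remark 1 (Nonnegative data).** The data used in case (II) are nonnegative. Thus, on nonnegative data, $p_S$ is also the threshold for $|u|^{p-1}u$. For positive solutions of $\partial_tu=\Delta u+u^3$, the cost is polynomial exactly when $d\le3$.

**Remark 2 (Other architectures).** The lower bounds hold for any map that reads $u_0$ through $N$ integrable test functions. This includes the restarted networks of [3]. Standard neural operators [5, 6] also pass $u_0(x)$ pointwise to the hidden layers. If a term $W^{(0)}u_0(x)$ is added to $\hat u^{(1)}$, the exponential lower bounds in Theorem 1 still hold for $N(H+1)$. This is proved in Step 4 of Appendix D.

**Remark 3 (Short times).** Fix any $R>0$ and an interval $[0,T]\subset[0,1]$ on which the solutions from $B_{L^\infty}(R)$ are uniformly bounded. Theorem 1 and Step 1 of Appendix D show that the least rank on $[0,T]$ has order $\epsilon^{-dr/2}$ as $\epsilon\to0$. For these equations, this supplies the optimal rate for the rank, which [3] leaves unquantified.

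### 4.2 Approximation near blow-up

We now keep the ball of data fixed.

**Corollary 1.** *In case (I), fix $R>0$. For small $\epsilon$, there is a neural operator with $L,H,N\le\epsilon^{-C}$ such that*
$$\|u-\Gamma(u_0)\|_{L^r(0,\min\{1,T_{\max}(u_0)-\epsilon\};L^s)}\le\epsilon\qquad\text{for all }u_0\in B_{L^\infty}(R).$$
*The same size suffices for $\mathcal E_{R,1/\epsilon}(\Gamma)\le\epsilon$.*

*Proof.* We have $|u|\le2R$ for $t\le cR^{1-p}$. By Proposition 1, $|u|\le R':=C(R+\epsilon^{-1/(p-1)})$ for $t\le T_{\max}-\epsilon$. Apply Theorem 2 with radius $\max\{R',1/\epsilon\}$. ∎

The second assertion fails for the following equation, which belongs to the class studied in [3].

**Theorem 3.** *Let $D\subset\mathbb R^5$ be a smooth bounded domain. Consider (P) with the Dirichlet condition and $F(u)=|u|^{4/3}u$. There is $R>0$ such that, for all large $M$, every neural operator with $\mathcal E_{R,M}(\Gamma)\le1$ has rank $N\ge e^{cM}$. In particular, for small $\epsilon$,*
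$$\mathcal E_{R,1/\epsilon}(\Gamma)\le\epsilon\quad\Longrightarrow\quad N\ge\exp(c/\epsilon).$$

The proof is in Appendix E.

## 5 Discussion

Solvability by Picard's iteration does not determine the cost of following large solutions. Among the four model nonlinearities, either a Picard network already has polynomial size, or no choice of bases and layers has polynomial rank.

Some gaps remain. We do not know whether the factor $\log R$ in case (II) can be removed. We have not optimized the power of $R$ in case (I), and we give no matching upper bound for Theorem 3. All our bounds concern the worst datum in a ball. The difficult data lie near unstable solutions, so average errors may behave differently.

# Appendix

## A Proof of Proposition 1

For $F=-|u|^{p-1}u$, comparison with the ODE gives $\|u(t)\|_\infty^{p-1}\le1/((p-1)t)$.

For $F=|u|^p$ we use Quittner's theorem [10]: *if $1<p<p_S$, then $\partial_tv-\Delta v=v^p$ has no positive classical solution on $\mathbb R\times\mathbb R^d$.*

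We claim that every classical solution on $[a,b]\times\mathbb T^d$ satisfies
$$\max_{a\le t\le b}\ \min\{t-a,b-t\}\,\|u(t)\|_\infty^{p-1}\le C.$$
Otherwise there are solutions $u_n$ for which this maximum, $m_n$, tends to infinity. Let it be attained at $t_n$, let $x_n$ maximize $|u_n(t_n,\cdot)|$, and put $\lambda_n=\|u_n(t_n)\|_\infty^{-(p-1)/2}$. The solutions
$$v_n(t,y)=\lambda_n^{2/(p-1)}u_n(t_n+\lambda_n^2t,x_n+\lambda_ny)$$
satisfy $|v_n(0,0)|=1$, and $|v_n|^{p-1}\le2$ for $|t|\le m_n/2$. By interior estimates, a subsequence converges to a bounded solution $v\not\equiv0$ on $\mathbb R\times\mathbb R^d$.

Comparison with the ODE gives $v(t)\ge-((p-1)(t-t_0))^{-1/(p-1)}$ for every $t_0<t$. Hence $v\ge0$. The strong maximum principle and forward uniqueness give $v>0$, contradicting Quittner's theorem.

Letting $a\to0$ and $b\to T_{\max}$ proves the pointwise bound. Integrating $\min\{R^{p-1},C/t+C/(T_R-t)\}$ over $(0,T_R)$ gives $A(R)\le C\log R$. ∎

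## B Proof of Proposition 2

For a profile $U$, write $U_\lambda(x)=\lambda^{-2/(p-1)}U(x/\lambda)$.

### B.1 Case (III)

Let $U''+|U|^{p-1}U=0$, $U(0)=1$ and $U'(0)=0$, and let $b$ be the first positive zero. Then $U$ is $4b$-periodic and odd about its zeros. Since
$$\int_{-b}^b|U'|^2=\int_{-b}^bU^{p+1}<p\int_{-b}^bU^{p-1}U^2,$$
the largest Dirichlet eigenvalue of $\partial_y^2+pU^{p-1}$ on $(-\rho_0,\rho_0)$ is positive for some $\rho_0<b$. Let $\zeta_0$ be its positive eigenfunction with maximum $1$.

Take $\lambda=1/(4bm)$, where $m$ is the largest integer with $\lambda^{-2/(p-1)}\le R/4$. Then $\bar u=U_\lambda$, $B=B_{\rho_0\lambda}$ and $\zeta=\zeta_0(\cdot/\lambda)$ have the required properties.

### B.2 Case (II)

**Step 1: An unstable profile.** Put $k=\lceil2+4/(p-1)\rceil$. Then $3\le k\le d$ and $p\ge(k+2)/(k-2)$. In this range, the regular radial solution of $\Delta U+U^p=0$ in $\mathbb R^k$ with $U(0)=1$ is everywhere positive [11, Section 9]. We take the smallest such $k$ because radial solutions can be stable in high dimensions.

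**Lemma 1.** *We have $U(y)\le C|y|^{-2/(p-1)}$, and $U(y)\ge c|y|^{2-k}$ for $|y|\ge1$. For some $\rho_0\ge3$, the largest Dirichlet eigenvalue $\mu$ of $\Delta+pU^{p-1}$ on $B_{\rho_0}$ is positive.*

*Proof.* With $\rho=|y|$,
$$-U'(\rho)=\rho^{1-k}\int_0^\rho U(a)^pa^{k-1}\,da\ge\rho\,U(\rho)^p/k.$$
Integration gives the upper bound. The lower bound follows because $\rho^{k-1}|U'|$ increases. Since $k>2p/(p-1)$, the same identity gives $|U'|\le C\rho^{-(p+1)/(p-1)}$.

Thus $|\nabla U^p|^2$, $U^{3p-1}$ and $\rho^{-2}U^{2p}$ are all $O(\rho^{-6-4/(p-1)})$. They are integrable because $k<3+4/(p-1)$. Multiplying the equation by $U^{2p-1}$ yields
$$\int|\nabla U^p|^2=\frac{p^2}{2p-1}\int U^{3p-1}<p\int U^{p-1}(U^p)^2.$$
The strict inequality survives cutting off the test function $U^p$ at a large radius. ∎

**Step 2: An approximate periodic solution.** Fix $\lambda$ by $\lambda^{-2/(p-1)}=R/4$, and identify $\mathbb T^k$ with $[-\frac12,\frac12)^k$. Let $v$ be the periodic solution with datum $U_\lambda\mathbf 1_{\{|x|>1/8\}}$. By Lemma 1 this datum is bounded independently of $R$. Hence $0\le v\le C$ on $[0,T_0]$ for large $R$.

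On the annulus $1/8<|x|<1/2$, the difference $w=v-U_\lambda$ is bounded, vanishes at $t=0$, and satisfies $|\partial_tw-\Delta w|\le C|w|$. Multiply $w$ by a cutoff supported in this annulus and equal to $1$ for $3/16\le|x|\le7/16$. By interior gradient estimates, the resulting commutator is bounded, and it vanishes where $3/16<|x|<7/16$. Then (1), the Gaussian bound for $S(t)$ and a second interior estimate give
$$|w|+|\nabla w|\le Ce^{-c/T_0}\qquad(t\le T_0,\ \ 1/4\le|x|\le3/8).$$

Let $\chi$ be a smooth cutoff equal to $1$ on $B_{1/4}$ and supported in $B_{3/8}$. Set $\tilde u=\chi U_\lambda+(1-\chi)v$. Then $\tilde u(0)=U_\lambda$, and
$$\mathcal R:=\partial_t\tilde u-\Delta\tilde u-F(\tilde u)\quad\text{satisfies}\quad\|\mathcal R\|_\infty\le Ce^{-c/T_0}.$$

**Step 3: Correction.** We use the Lyapunov–Perron device of solving for the growing modes backward in time.

Put $V=pU_\lambda^{p-1}$ and $\eta=R^{-m}$, with $m\ge p$ fixed so large that $U_\lambda>\eta$ on the cube for large $R$. For $|z|\le\eta$,
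$$|F'(\tilde u+z)-V|\le C.\tag{2}$$
Indeed, both terms are bounded outside $B_{1/4}$. Inside $B_{1/4}$, their difference is at most $C(R^{(p-2)_+}\eta+\eta^{p-1})$.

Let $[\phi]$ denote the truncation of $\phi$ to $[-\eta,\eta]$. By (2), the map
$$\mathcal N(\phi)=F(\tilde u+[\phi])-F(\tilde u)-V[\phi]$$
is pointwise $C$-Lipschitz, and $\mathcal N(0)=0$. Let $P_+$ and $P_-$ be the spectral projections of the self-adjoint operator $\mathcal A=\Delta+V$ on $L^2(\mathbb T^k)$ for $(0,\infty)$ and $(-\infty,0]$. The operator
$$\mathcal Gg(t)=\int_0^te^{(t-\tau)\mathcal A}P_-g(\tau)\,d\tau-\int_t^{T_0}e^{(t-\tau)\mathcal A}P_+g(\tau)\,d\tau$$
is a right inverse of $\partial_t-\mathcal A$. Its norm on $L^\infty(0,T_0;L^2)$ is at most $T_0$. For large $R$, the contraction principle therefore gives $\phi=\mathcal G(\mathcal N(\phi)-\mathcal R)$ with
$$\sup_t\|\phi(t)\|_2\le Ce^{-c/T_0}.$$

Since $\phi(0)$ lies in the range of $P_+$, we can write $\phi(0)=e^{\lambda^2\mathcal A}\phi_*$ with $\|\phi_*\|_2\le\|\phi(0)\|_2$. As $V\le p\lambda^{-2}$, (1) gives $\|\phi(0)\|_\infty\le C\lambda^{-k/2}\|\phi(0)\|_2$.

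Also, $\partial_t\phi-\Delta\phi=b\phi-\mathcal R$ with $|b|\le C\lambda^{-2}$. Applying (1) from time $\max\{0,t-\lambda^2\}$, we obtain
$$\|\phi(t)\|_\infty\le C\lambda^{-k/2}e^{-c/T_0}=C\lambda^{-k/2}R^{-c/c_0}\le\eta,$$
provided $c_0$ is small and $R$ is large.

The truncation is thus inactive, so $\bar u=\tilde u+\phi$ solves (P), with $\bar u(0)>0$. Take $B=B_{\rho_0\lambda}$ and $\zeta=\zeta_0(\cdot/\lambda)$, where $\zeta_0$ is the positive eigenfunction from Lemma 1 with maximum $1$. Properties 1 and 2 are immediate. By (2), $\Delta\zeta+F'(\bar u)\zeta\ge(\mu\lambda^{-2}-C)\zeta$, which gives property 3. ∎

## C Proof of the upper bounds in Theorems 1 and 2

Let $R\ge2$ and $h=2^{-j}$. Let $f$ be the piecewise linear interpolant of $F$ on $h\mathbb Z\cap[-\lceil R\rceil,\lceil R\rceil]$, extended by constants. Then $|f|\le CR^p$, and $|f-F|\le CR^{p-1}h$ on $[-R,R]$. The Lipschitz constant of $f$ is at most $p(a+1)^{p-1}$ on $[-a,a]$, and at most $\kappa_R:=p(R+2)^{p-1}$ on $\mathbb R$.

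**Step 1: Stability.**

**Lemma 2.** *Put $\Theta=R^{C_1}e^{C_1A(R)}$, with $C_1$ large. Let $u_0\in B_{L^\infty}(R)$, let $v$ be bounded, and set $\rho=v-S(\cdot)u_0-\mathcal If(v)$. If $\delta:=\|\rho\|_{L^r(0,1;L^\infty)}+h\le1/\Theta$, then*
$$\|u-v\|_{L^r(0,T_R(u_0);L^\infty)}\le\Theta\delta.$$

*Proof.* For $t\le T_R$, put $E(t)=\|u(t)-v(t)\|_\infty$ and $a(t)=\|\rho(t)\|_\infty+CR^{p-1}h$. Define
$$\kappa(t)=\begin{cases}p(\|u(t)\|_\infty+2)^{p-1},&E(t)\le1,\\ \kappa_R,&E(t)>1.\end{cases}$$
Duhamel's formula gives $E\le a+y$, where $y(t)=\int_0^t\kappa E$.

As long as $y\le1/2$, the inequality $E>1$ forces $a>1/2$. This occurs on a set of measure at most $2\|a\|_{L^1}\le CR^{p-1}\delta\le1/\kappa_R$. Hence
$$\int_0^t\kappa\le C(1+A(R)).\tag{3}$$
Gronwall's inequality now gives
$$y\le\kappa_R\|a\|_{L^1}e^{C(1+A(R))}\le\Theta\delta/4\le1/4.$$
By continuity, this bound and (3) hold up to $T_R$. The claim follows from $E\le a+y$. ∎

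**Step 2: Discrete Picard iteration.** Let $\Pi$ average over space-time dyadic cubes of side $h$, and let $\Pi_x$ be the corresponding spatial average. For a linear contraction $P$ on $L^\infty(D)$, define
$$g=\Pi S(\cdot)Pu_0,\qquad v^{(0)}=0,\qquad v^{(i+1)}=g+\Pi\mathcal If(v^{(i)}).$$
Assume $h\kappa_R\le1/8$. For any $0\le\kappa\le\kappa_R$ and $K(t)=\int_0^t\kappa$,
$$\int_0^{\min\{t+h,1\}}\kappa e^{4K}\le\tfrac14e^{4K(t)+4h\kappa_R}\le\tfrac12e^{4K(t)}.\tag{4}$$
Taking $\kappa=\kappa_R$ shows that the iteration is a $\frac12$-contraction in the norm $\sup_te^{-4K(t)}\|v(t)\|_\infty$. Its fixed point $v^*$ satisfies $|v^*|\le CR^p$ and
$$\|v^*(t)-v^{(J)}(t)\|_\infty\le CR^p2^{-J}e^{4K(t)}.\tag{5}$$
This is at most $\epsilon/3$ for some $J\le C(R^{p-1}+\log\epsilon^{-1})$.

The standard derivative bounds for the heat kernel give
$$\|(1-\Pi)\mathcal Iq\|_\infty\le C\sqrt h\,\|q\|_\infty,\qquad\|g(t)-S(t)Pu_0\|_\infty\le CR\min\{1,\sqrt{h/t}\}.$$
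Therefore Lemma 2 applies to $v^*$ with
$$\delta\le CR^ph^{1/(2r)}+\|S(\cdot)(1-P)u_0\|_{L^r(0,1;L^\infty)}.\tag{6}$$
If the right side is at most $\epsilon/(3\Theta)$, then $v^{(J)}$ has error at most $2\epsilon/3$ on $(0,T_R)$.

**Step 3: Proof of Theorem 2.** Take $P=\Pi_x$. Poincaré's inequality in $L^1$, applied to the heat kernel on each cell, gives
$$\|S(t)(1-P)u_0\|_\infty\le CR\min\{1,h/\sqrt t\}.$$
The second term of (6) is thus absorbed by the first, and we may take $h\asymp(\epsilon/(\Theta R^p))^{2r}$. This is polynomial in $\epsilon/R$ by Proposition 1.

Let $\varphi=\psi$ be the tensor Haar basis, constants included, of the step functions at scale $h$. Then $N=h^{-d-1}$, and the input layer can produce $g=v^{(1)}$.

The $i$th hidden layer stores $1$, $\sigma(\pm g)$, and $\sigma(v^{(i)}-z)$ for every knot $z$ of $f$. Both $g$ and $f(v^{(i)})$ are linear combinations of these channels. On step functions, $\Pi\mathcal I$ is a nonlocal operator of the form in Definition 1. Hence one fixed layer performs an iteration, and the output layer returns $v^{(J)}$. We obtain $L=J$ and $H\le CJR/h$.

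If $F=|u|^p$ and $u_0\ge0$, the iteration preserves nonnegativity and order, and $0\le v^{(i)}\le v^*$. We may therefore use in (4) the function $\kappa$ from Lemma 2 for $v=v^*$, extended by $\kappa_R$ after $T_R$. Induction gives (5) with this $K$. By (3), $K(T_R)\le C\log R$, so $J\le C\log(R/\epsilon)$ suffices. ∎

**Step 4: The rank in Theorem 1.** Let $P$ be the Jackson operator. This is convolution with a nonnegative even trigonometric polynomial of degree at most $n$ in each variable, with integral $1$ and second moment $O(n^{-2})$. Taylor's formula gives
$$\|S(t)(1-P)u_0\|_\infty\le CR\min\{1,(n^2t)^{-1}\}.$$
Since $r>1$, the second term of (6) is at most $CRn^{-2/r}$. Choose $n\asymp(\Theta R/\epsilon)^{r/2}$, and choose $h$ of the same order as before.

Let $\psi$ be the real trigonometric system, with $N=(2n+1)^d$. Let $\varphi$ begin with $1,t,x_1,\dots,x_d$. In the spirit of [7], the input layer stores the coordinates $(t,x)$, together with the Fourier coefficients of $u_0$ as constant channels. The value $v_Q$ of $v^{(J)}$ on each cell $Q$ is a ReLU network of those coefficients, so pointwise layers can compute it.

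The $\ell^1$-distance $d_Q(t,x)$ to $Q$ is a sum of ReLUs. Take as output
$$\sum_Q\big[\sigma(v_Q-md_Q)-\sigma(-v_Q-md_Q)\big].$$
This is bounded independently of $m$. It equals $v^{(J)}$ except within distance $CR^p/m$ of the cell boundaries. For large $m$, the additional error is at most $\epsilon/3$, uniformly in $u_0$. Thus
$$N_*(R,\epsilon)\le C(\Theta R/\epsilon)^{dr/2}.$$
Proposition 1 and the bound $A(R)\le R^{p-1}$ give the three upper bounds. ∎

## D Proof of the lower bounds in Theorem 1

**Step 1: The algebraic bound.** Suppose $\mathcal E_R(\Gamma)\le\epsilon$. Let $n$ be the least integer with $n^d\ge2N$, and divide $D$ into $n^d$ equal cubes $Q$. Consider the vectors $a\in[-1,1]^{n^d}$ for which $u_0=\frac R2\sum_Qa_Q\mathbf 1_Q$ is annihilated by the $N$ input functionals. An extreme point of this polytope has at most $N$ coordinates in $(-1,1)$. Choose such a point.

For $t\le t_1:=c\min\{n^{-2},R^{1-p}\}$, we have $|u|\le R$ and $|u-S(t)u_0|\le tR^p$. Consequently $|u|\ge R/4$ on $\frac12Q$ for at least half of the cubes. Since $\Gamma(u_0)=\Gamma(0)$, it follows that
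$$2\epsilon\ge cRt_1^{1/r}.$$
For large $R$, the minimum defining $t_1$ must be $n^{-2}$, because $R^{1-(p-1)/r}\ge R^\gamma$. The same is true for fixed $R$ and small $\epsilon$. Hence $N\ge c(R/\epsilon)^{dr/2}$.

**Step 2: An invisible perturbation.** The next lemma holds both on the torus and with the Dirichlet condition.

**Lemma 3.** *Let $M$ be large and $T\le1$. Let $u,\bar u$ be solutions with $|\bar u|\le M/2$ on $[0,T]$, and put $w=u-\bar u$. Suppose*
$$\|w(0)\|_\infty\le1,\qquad\|w\|_{L^r(0,\min\{T,T_M(u_0)\};L^s)}\le3.$$
*Then $u$ exists on $[0,T]$, and $|w|\le M/4$ there.*

*Proof.* Otherwise $\|w\|_\infty$ first reaches $M/4$ at some $t_*\le\min\{T,T_M(u_0)\}$. Up to that time, (1) holds with $b_0=pM^{p-1}$ and $g=0$. If $M>4e^p$, this forces $t_*\ge M^{1-p}$.

For $\frac12M^{1-p}\le t_*-\tau\le M^{1-p}$, (1) and the $L^s$–$L^\infty$ estimate give
$$M/4\le CM^{(p-1)d/(2s)}\|w(\tau)\|_s.$$
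Integrating in $\tau$ gives $3\ge cM^\gamma$, which is false for large $M$. ∎

We use the Hobby–Rice theorem [4]: *given $n$ real integrable functions on an interval, there is a $\pm1$-valued step function with at most $n$ sign changes that is orthogonal to all of them.*

Take $\bar u,B,\zeta$ from Proposition 2, and a cube $Q\subset\frac12B$ of side $\asymp R^{-(p-1)/2}$. A *pattern* is a function
$$\omega(x)=\omega_0(x_1)\mathbf 1_Q(x),$$
where $\omega_0$ is a $\pm1$-valued step function. In case (III), this formula defines $\omega$ on the nodal interval $I\supset B$ of $\bar u$, and we extend it oddly across the zeros of $\bar u$. In both cases, testing $\omega$ against an $L^1(D)$ function amounts to testing $\omega_0$ against an integrable function.

Suppose $\mathcal E_R(\Gamma)\le1$, and put $n=N$. Choose a pattern, with at most $n$ sign changes in $\omega_0$, that the input functionals annihilate. Then $\Gamma(\bar u(0)\pm\omega)=\Gamma(\bar u(0))$. In particular,
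$$\|\Gamma(\bar u(0)\pm\omega)-\bar u\|_{L^r(0,T_0;L^s)}\le2.\tag{7}$$
Let $u_\pm$ have data $\bar u(0)\pm\omega$, and put $w_\pm=u_\pm-\bar u$. By (7) and Lemma 3, $|w_\pm|\le R/4$ on $[0,T_0]$.

**Step 3: Convexity and growth.** The function $z=w_++w_-$ satisfies $z(0)=0$ and
$$\partial_tz-\Delta z=F'(\bar u)z+q_++q_-,\qquad q_\pm=F(u_\pm)-F(\bar u)-F'(\bar u)w_\pm.$$
In case (II), convexity gives $q_\pm\ge0$, and hence $z\ge0$. In case (III), $u_\pm$ vanish on $\partial I$ by symmetry and have nonnegative data on $I$. Thus $u_\pm\ge0$ on $I$, and the same conclusions hold there.

The pattern is constant on a cube $Q'\subset Q$ of side $\delta\asymp R^{-(p-1)/2}/(n+1)$. For $t\le R^{1-p}$, Duhamel's formula and (1) give $|w_+-S(t)\omega|\le CR^{p-1}t$. Hence
$$\tfrac12\le|w_+|\le2\qquad\text{on }(0,c\delta^2)\times\tfrac12Q'.$$
On this cylinder $\bar u\asymp R$, so Taylor's formula gives $q_+\ge cR^{p-2}$.

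Put $Z(t)=\int_Bz\zeta\,dx$. The boundary term $-\int_{\partial B}z\,\partial_\nu\zeta$ in Green's formula is nonnegative. Proposition 2 therefore gives
$$Z'\ge cR^{p-1}Z+\int_Bq_+\zeta.$$
Since $c\delta^2\le T_0/2$ for large $R$,
$$R\ge Z(T_0)\ge cR^{p-2}\delta^{k+2}\exp(cT_0R^{p-1}).$$
Thus
$$\log(n+1)\ge cT_0R^{p-1}-C\log R.$$
This proves both exponential lower bounds and completes the proof of Theorem 1. ∎

**Step 4: Proof of Remark 2.** Now allow the term $W^{(0)}u_0(x)$ in the input layer. It suffices to obtain (7) with $n=N(H+1)$.

All patterns have the same modulus $\mathbf 1_E$. For functions $\alpha,\beta$ independent of $\omega$, we can therefore write $\sigma(\alpha+\beta\omega)=\alpha'+\beta'\omega$, with $\alpha',\beta'$ again independent of $\omega$.

Impose $N$ linear conditions on $\omega$ at the input layer. If $\hat u^{(\ell)}=\alpha_\ell+\beta_\ell\omega$, impose the $Nd_\ell$ further conditions $\langle\psi_m,\beta_\ell\omega\rangle=0$. By induction, there are $n$ fixed linear conditions under which
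$$\Gamma(\bar u(0)\pm\omega)=\alpha\pm\beta\omega,$$
with $\alpha,\beta$ independent of $\omega$.

Choose patterns $\omega_j$ that satisfy these conditions and whose profiles have mean zero on each of $j$ equal subintervals. Then $\|S(t)\omega_j\|_\infty\le1$, and this norm tends to zero for each $t>0$. By Gronwall's inequality, for fixed $R$ and large $j$, the solutions from $\bar u(0)\pm\omega_j$ stay bounded by $R$ on $[0,T_0]$. They converge to $\bar u$ in $L^r(0,T_0;L^s)$.

In that norm, therefore, $\|\alpha\pm\beta\omega_j-\bar u\|\le1+o(1)$. Taking half the sum and half the difference gives $\|\alpha-\bar u\|\le1$ and $\|\beta\mathbf 1_E\|\le1$. So (7) holds for every pattern satisfying the $n$ conditions, including one with at most $n$ sign changes. ∎

## E Proof of Theorem 3

Here $d=k=5$ and $p=7/3$, and the profile $U$ of Lemma 1 is the Aubin–Talenti bubble. We use [1, Theorem 1] with one blow-up point:

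*There is a solution $\bar u$ of the Dirichlet problem that blows up at a time $T_*<1$ and for which $\bar u(t)-U_{\lambda(t)}(\cdot-\xi(t))$ is uniformly bounded. As $t\to T_*$, the center $\xi(t)$ converges to a point of $D$, and $\lambda(t)=\beta(T_*-t)^2(1+o(1))$ with $\beta>0$.*

After shifting time, we may assume that $\bar u$ is continuous up to $t=0$ and that $\bar u(0)>0$ on a closed cube $2Q\subset D$. Set $R=\|\bar u(0)\|_\infty+1$. Constants below may depend on this fixed solution. Suppose $\mathcal E_{R,M}(\Gamma)\le1$.

**Step 1: Positive perturbations double repeatedly.** Consider the Dirichlet problem
$$\partial_ty=\Delta y+(pU^{p-1}-\mu/2)y\quad\text{in }B_{\rho_0},\qquad y(0)=\mathbf 1_{B_1}.$$
By Hopf's lemma, $y(1)\ge c\zeta_0$. So $y(a)\ge2$ on $B_2$ for some fixed time $a$.

As $t\to T_*$, the rescaled solutions
$$\lambda(t)^{3/2}\,\bar u\big(t+\lambda(t)^2\tau,\ \xi(t)+\lambda(t)x\big)$$
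are bounded for $-1\le\tau\le a$ and converge to $U$ at $\tau=0$. By interior estimates and uniqueness of bounded solutions on $\mathbb R^5$, they converge to $U$ locally uniformly for $0\le\tau\le a$. Since $U$ is strictly radially decreasing, this also gives $\xi(t+a\lambda(t)^2)-\xi(t)=o(\lambda(t))$.

Fix $t_1$ close to $T_*$ and put $t_{i+1}=t_i+a\lambda(t_i)^2$. Then
$$(T_*-t_i)^{-3}\asymp i,\qquad|\bar u|\le C_2i\quad\text{on }[0,t_i].\tag{8}$$

Let $u$ be a solution such that $w=u-\bar u$ is nonnegative at time $t_1$. It remains so by comparison. Wherever $\bar u>0$, convexity gives $\partial_tw-\Delta w\ge F'(\bar u)w$. Set
$$b_i=\min_{|x-\xi(t_i)|\le\lambda(t_i)}w(t_i,x).$$
Comparison with a rescaled copy of $b_iy$ shows that
$$b_{i+1}\ge2b_i\tag{9}$$
as long as $u$ exists.

**Step 2: An invisible perturbation that becomes positive.** By adding functionals, we may assume that $N$ exceeds a large fixed constant.

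Let $\mathcal U(t,\tau)$ be the Dirichlet propagator of $\partial_t-\Delta-F'(\bar u)$ on $[0,t_1]$. The potential is bounded, so its kernel is comparable to the Dirichlet heat kernel. Its Hilbert–Schmidt norm and its $L^2\to L^\infty$ norm are thus at most $C(t-\tau)^{-5/4}$.

Put $\theta=N^{-1/5}$, and divide $[0,\theta]$ into $130$ equal parts. Each corresponding factor of $\mathcal U(\theta,0)$ has Hilbert–Schmidt norm at most $CN^{1/4}$. It therefore has norm at most $CN^{-1/4}$ on a subspace of codimension $N$. Use this for the first $129$ factors, and use the $L^2\to L^\infty$ bound for the last. We obtain $129N$ linear conditions on $\omega$ that imply
$$\|\mathcal U(\theta,0)\omega\|_\infty\le CN^{-32}\|\omega\|_2.$$

By the Hobby–Rice theorem, there is a pattern $\omega=\omega_0(x_1)\mathbf 1_Q$, with at most $130N$ sign changes, that satisfies these conditions and is annihilated by the input functionals. The function $Y=\mathcal U(\cdot,0)\omega$ has two properties:

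- We have $|Y|\le CN^{-32}$ outside $[0,\theta]\times2Q$. For $t\le\theta$ this follows from the Gaussian bound.
- We have $|Y|\ge1/2$ on a cylinder $E\subset[0,\theta]\times Q$ of measure at least $cN^{-7}$, as in Step 3 of Appendix D.

Take $u_0=\bar u(0)+\eta\omega$ with $\eta=N^{-24}$. By Gronwall's inequality, $u$ exists on $[0,t_1]$ and $w=O(\eta)$ there. Moreover,
$$w(t)=\eta Y(t)+\int_0^t\mathcal U(t,\tau)q(\tau)\,d\tau,\qquad q=F(\bar u+w)-F(\bar u)-F'(\bar u)w.$$
Thus $w=\eta Y+O(\eta^2)$. Since $F''$ is $\frac13$-Hölder and $F''(\bar u)\ge c$ on $[0,\theta]\times2Q$,
$$q=\tfrac12\eta^2F''(\bar u)Y^2+O(\eta^{7/3})\ge c\eta^2\mathbf 1_E-C\eta^{7/3}.$$

Write $d_D(x)=\operatorname{dist}(x,\partial D)$. The standard boundary estimates for the Dirichlet heat kernel give $\mathcal U(t_1,\tau)1\le C(t_1-\tau)^{-1/2}d_D$. They also bound the kernel of $\mathcal U(t_1,\tau)$ below by $c\,d_D(x)$ for source points in $[0,t_1/2]\times Q$. Hence
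$$w(t_1)\ge\big(c\eta^2N^{-7}-C\eta N^{-32}-C\eta^{7/3}\big)d_D=\big(cN^{-55}-CN^{-56}\big)d_D.$$
Therefore $w(t_1)\ge0$ and $b_1\ge cN^{-55}$.

**Final step.** Take $i=\lfloor M/(2C_2)\rfloor$. By (8), $|\bar u|\le M/2$ on $[0,t_i]$. Both $u_0$ and $\bar u(0)$ lie in $B_{L^\infty}(R)$, and $\Gamma(u_0)=\Gamma(\bar u(0))$. Lemma 3 therefore shows that $u$ exists on $[0,t_i]$ with $|w|\le M/4$. By (9),
$$c\,2^iN^{-55}\le M.$$
Since $i\asymp M$, this gives $N\ge e^{cM}$ for all large $M$. ∎
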